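# Sharp Third-Law Exponents for the Quantum Parametric Oscillator with Gaussian Stiffness Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without noise, time-optimal control cools the quantum parametric oscillator exponentially fast. We determine, up to constant factors, how far it can be cooled in time $T$ by a bounded, nonnegative, open-loop stiffness that carries stationary Gaussian relative noise of finite variance. If the noise has a spectral density and is not perfectly predictable from its past, then no such protocol brings the mean energy below a constant times $T^{-7/2}$, however weak the noise is. If in addition the density behaves as $|\nu|^\alpha$ at low frequency, with $\alpha>-1$, and is bounded elsewhere, the lowest mean energy has the exact order $T^{-\kappa}$, where $\kappa=\min\{(3+\alpha)/2,\,7/2\}$. White amplitude and phase noise give $\kappa=3/2$. For an Otto refrigerator with complete thermalization, the optimal heat extracted per unit expansion time is then of order $\mathcal T_c^{1+1/\kappa}$ as the cold temperature $\mathcal T_c$ tends to zero.

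## I. Introduction

Nernst's unattainability principle says that absolute zero cannot be reached in finite time, but it does not say how quickly it can be approached. Finite-time thermodynamics turns this into a problem of optimal control. Its standard model is the quantum parametric oscillator, a particle in a harmonic trap of adjustable stiffness. Salamon, Hoffmann, Rezek and Kosloff [1] showed that this system can be moved between thermal equilibrium states without friction in finite time. Their three-jump protocol lowers the temperature as $T^{-2}$ in time $T$, and gives a quantum refrigerator a cooling rate of order $\mathcal T_c^{3/2}$ [2].

Faster protocols were found later. With expulsive potentials the temperature can fall exponentially in $T$ [3]. Stefanatos [4] solved the minimum-time problem for nonnegative stiffness and discovered optimal solutions in which the particle swings through the trap several times. He then showed that these solutions also cool exponentially [5].

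These results assume that the stiffness is applied exactly, and [4] closes by proposing the noisy oscillator as a next problem. Noise in the stiffness is a well-known source of heating in traps [6]. For a spin refrigerator, Feldmann and Kosloff found that control noise produces a minimum temperature [7]. For the oscillator, Torrontegui and Kosloff [8] studied white amplitude and phase noise by expanding around the adiabatic limit, and found that absolute zero remains approachable. The same noise model was optimized numerically in [9]. A recent temperature floor valid for all protocols [10] concerns a different mechanism, permanent frictional contact with a bath. To our knowledge, the fastest possible approach to absolute zero under control noise has not been determined. A calculation for one family of protocols cannot settle it, since a better protocol might cancel the noise, as spin echoes do.

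In this article we find the exponent of that approach over all bounded, nonnegative, open-loop stiffness protocols. The noise is a stationary Gaussian relative error of finite variance, with spectral density $S(\nu)$. We prove three things.

First, exponential cooling is impossible whenever the noise is not perfectly predictable from its past. The mean energy is then at least of order $T^{-7/2}$, whatever the shape of the spectrum.

Second, suppose also that $S(\nu)$ is comparable to $|\nu|^\alpha$ near zero, with $\alpha>-1$, and is bounded elsewhere. Then the lowest mean energy has the exact order
$$T^{-\kappa},\qquad \kappa=\min\Big\{\frac{3+\alpha}{2},\ \frac72\Big\}.$$
Filtering out slow noise therefore improves the exponent up to $\alpha=4$ and no further.

Third, for the white amplitude and phase noise of [8], [9], the exact order is $T^{-3/2}$.

The lower bounds do not expand in the noise strength, and they hold for protocols of arbitrary complexity. One of them uses spectral averaging, an idea from the theory of random operators [11]. The other combines a convexity property of the Riccati equation with a coupling argument of the kind developed by Chatterjee [12]. The effect it detects is the fluctuation of Kapitza's effective potential [13]. The matching protocols are smooth versions of the swings of [4], each lasting twice as long as the one before.

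Section II formulates the problem, and Section III solves it up to constant factors. Section IV gives examples and Section V concludes.

## II. Formulation of the Minimum-Time Problem

We use units in which the mass, $\hbar$, Boltzmann's constant and the initial frequency equal one. For $t\le0$ the particle is in equilibrium at temperature $\mathcal T_0>0$, with energy $E_0=\frac12\coth(1/2\mathcal T_0)$. Thus $\langle\hat q^2\rangle=\langle\hat p^2\rangle=E_0$ and $\langle\hat q\hat p+\hat p\hat q\rangle=0$. For $0<t<T$ the Hamiltonian is
$$\hat H=\frac{\hat p^2}{2}+u(t)\,[1+\xi(t)]\,\frac{\hat q^2}{2},\qquad 0\le u(t)\le u_2,\tag{1}$$
where $u_2\ge1$ is fixed. The control $u$ is any measurable function chosen in advance. It may depend on the law of $\xi$, but not on its realization. At $t=T$ the frequency is set to a value $\omega_f>0$.

The noise $\xi$ is a real, centered, stationary Gaussian process with
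$$\mathbb E\,\xi(t)\xi(0)=\int e^{i\nu t}S(\nu)\,d\nu,\qquad \rho^2=\int S(\nu)\,d\nu<\infty .$$
It is not perfectly predictable from its past exactly when
$$\int\frac{\ln S(\nu)}{1+\nu^2}\,d\nu>-\infty.\tag{2}$$
We will use the following classical fact [14, Ch. XII]. Under (2), $\xi$ has the law of a causal moving average
$$\xi(t)=\int_{-\infty}^t g(t-s)\,dW(s),\tag{3}$$
where $W$ is a Wiener process and $g\in L^2(0,\infty)$ is real and nonzero.

For each realization of the noise, $\hat q$ obeys the Heisenberg equation
$$\ddot y+a(t)y=0,\qquad a=u(1+\xi).\tag{4}$$
Let $M$ be the matrix taking $(y,\dot y)$ from time $0$ to time $T$, and put
$$Q=M_{11}^2+M_{12}^2,\qquad K=M_{21}^2+M_{22}^2 .$$
The final values of $\langle\hat q^2\rangle$ and $\langle\hat p^2\rangle$ are $E_0Q$ and $E_0K$. The final mean energy is therefore
$$E_f=\frac{E_0}{2}\,\mathbb E\,[K+\omega_f^2Q].\tag{5}$$
Since $\det M=1$, we have $KQ\ge1$ and $E_f\ge\omega_fE_0$. Equality describes the frictionless transitions of [1], [4].

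We also treat the *white-noise model* of [8], [9]. With $\hat V=u\hat q^2/2$ and $\hat H_0=\hat p^2/2+\hat V$, the density operator obeys
$$\dot{\hat\varrho}=-i[\hat H_0,\hat\varrho]-\frac{\gamma_a}{2}[\hat V,[\hat V,\hat\varrho]]-\frac{\gamma_p}{2}[\hat H_0,[\hat H_0,\hat\varrho]].$$
Here $\gamma_a,\gamma_p\ge0$ are the strengths of the amplitude and phase noise, and $\gamma_a+\gamma_p>0$. The symmetrized second moments of $(\hat q,\hat p)$, divided by $E_0$, form a matrix $\Sigma$ with $\Sigma(0)=I$ and
$$\dot\Sigma=A_H\Sigma+\Sigma A_H^{\top}+\gamma_aA_V\Sigma A_V^{\top}+\gamma_p\big(A_H\Sigma A_H^{\top}-u\Sigma\big),\tag{6}$$
where
$$A_H=\begin{pmatrix}0&1\\-u&0\end{pmatrix},\qquad A_V=\begin{pmatrix}0&0\\-u&0\end{pmatrix}.$$
In this model we put $Q=\Sigma_{11}(T)$ and $K=\Sigma_{22}(T)$, so that (5) still holds.

The determinant of $\Sigma$ does not decrease. Indeed,
$$\frac{d}{dt}\ln\det\Sigma=\gamma_a\operatorname{tr}(\Sigma^{-1}A_V\Sigma A_V^\top)+\gamma_p\big[\operatorname{tr}(\Sigma^{-1}A_H\Sigma A_H^\top)-2u\big]\ge0,$$
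because $\operatorname{tr}(RR^\top)\ge2\det R=2u$ for $R=\Sigma^{-1/2}A_H\Sigma^{1/2}$. Hence $\Sigma$ stays positive definite, $\det\Sigma\ge1$, and again $E_f\ge\omega_fE_0$.

**Problem 1.** Find the lowest energy ratio
$$\Theta(T)=\inf_{u,\ \omega_f}E_f/E_0$$
attainable in time $T$. Equivalently, find the minimum time $T_{\min}(\theta)=\inf\{T:\Theta(T)\le\theta\}$ needed to reduce the energy by a factor $\theta$.

**Remark 1.** Let $\mathcal T_f$ be the temperature of the equilibrium state with frequency $\omega_f$ and energy $E_f$. The inequality $E_f\ge\omega_fE_0$ gives $\omega_f/\mathcal T_f\le1/\mathcal T_0$. Since $x\coth x$ increases from $1$, it follows that $1\le E_f/\mathcal T_f\le E_0/\mathcal T_0$. Thus $\Theta$ also measures the lowest attainable temperature, up to a constant factor.

## III. Optimal Solution up to Constant Factors

Throughout, $T\ge1$. The letters $c$ and $C$ denote positive constants that may change from line to line. They may depend on the law of the noise, on $u_2$ and on $\mathcal T_0$, but not on $T$, $u$ or $\omega_f$.

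We begin with lower bounds. By (5) it suffices to bound $\mathbb EK$. Let $y$ and $Y$ be the solutions of (4) with
$$y(T)=1,\quad\dot y(T)=0,\qquad\qquad Y(0)=1,\quad\dot Y(0)=-i .$$
Their Wronskian is constant, so
$$K=|\dot Y(T)|^2=y(0)^2+\dot y(0)^2.\tag{7}$$

**Lemma 1.** *Let $a$ be integrable, possibly complex, with $\int_\tau^T(t-\tau)|a|\,dt\le1/10$. Let $\varphi$ solve (4) with $\varphi(T)=0$, $\dot\varphi(T)=1$. Then on $[\tau,T]$,*
$$|y-1|\le\tfrac19,\qquad (t-\tau)|\dot y|\le\tfrac19,\qquad|\varphi|\le\tfrac{10}{9}(T-\tau).$$

*Proof.* The equation $y(t)=1-\int_t^T(s-t)ay\,ds$ gives $\sup|y|\le10/9$, and then the first bound. The second follows from $\dot y(t)=\int_t^Tay\,ds$. The third follows from $\varphi(t)=t-T-\int_t^T(s-t)a\varphi\,ds$. ∎

Every protocol that cools must brake the particle near the end. The next definition locates this stage.

**Definition 1.** Put $\varepsilon=1/[240(2+3\rho)]$, with $\rho=0$ in the white-noise model. A control is *weak* if $\int_0^Ttu\,dt<\varepsilon$. Otherwise choose $\tau\in[0,T)$ such that
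$$\int_\tau^T(t-\tau)u\,dt=\varepsilon.\tag{8}$$
We call $[\tau,T]$ the *braking window* and write $L=T-\tau$. Note that $\int_\tau^Tu\,dt\ge\varepsilon/L$.

For a weak control, Markov's inequality shows that Lemma 1 applies on $[0,T]$ with probability at least $23/24$. By (7), $K\ge(8/9)^2$ on that event. In Propositions 1 and 2 we may therefore assume that the braking window exists.

**Proposition 1 (Slow noise).** *Let $\sigma(T)^2=\int_{|\nu|\le1/T}S\,d\nu$. For every control,*
$$\mathbb EK\ge c\,\frac{\sigma(T)}{T},$$
*where $c$ depends only on $\rho$.*

*Proof.* Assume $\sigma=\sigma(T)>0$. Let $\sigma Z$ be the value at time $0$ of the part of $\xi$ with frequencies $|\nu|\le1/T$. Then $Z$ is standard normal, and Gaussian regression gives
$$\xi=\xi_0+\sigma Zk,\qquad k(t)=\sigma^{-2}\int_{|\nu|\le1/T}\cos(\nu t)S(\nu)\,d\nu .$$
Here $\xi_0$ is independent of $Z$, $\mathbb E\xi_0(t)^2\le\rho^2$, and $1/2\le k\le1$ on $[0,T]$.

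Fix $\xi_0$ and take $a=u(1+\xi_0+\lambda k)$ with $\operatorname{Im}\lambda\ge0$. Differentiating $\operatorname{Im}\big(Y\overline{\dot Y}\big)$ and integrating over $[0,T]$, we obtain
$$\operatorname{Im}\big(Y(T)\overline{\dot Y(T)}\big)=1+\operatorname{Im}\lambda\int_0^Tuk|Y|^2dt.\tag{9}$$
Hence $F(\lambda)=Y(T)/\dot Y(T)$ is analytic on the closed upper half-plane and has positive imaginary part there. For real $\lambda$, (7) gives $\operatorname{Im}F=1/K$. The Poisson representation of positive harmonic functions yields
$$\frac1\pi\int\frac{\operatorname{Im}F(\lambda)}{1+\lambda^2}\,d\lambda\le\operatorname{Im}F(i).$$
Since $\sigma\le\rho$, the density of $\sigma Z$ is at most $C/[\sigma(1+\lambda^2)]$. Therefore
$$\mathbb E[K^{-1}\mid\xi_0]\le C\,|F(i)|/\sigma.\tag{10}$$

By (8) and Markov's inequality, the event $\int_\tau^T(t-\tau)u(2+|\xi_0|)\,dt\le1/10$ has probability at least $23/24$. On this event Lemma 1 applies at $\lambda=i$. Write $F=F(i)$. Since $Y/\dot Y(T)=Fy+\varphi$, (9) implies
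$$|F|\ge\int_\tau^Tuk\,|Fy+\varphi|^2dt .$$
If $|F|\ge4L$, then $|Fy+\varphi|\ge|F|/2$ on the window, so $|F|\ge\varepsilon|F|^2/(8L)$. In every case $|F|\le8L/\varepsilon\le8T/\varepsilon$. By (10) and Jensen's inequality, $\mathbb E[K\mid\xi_0]\ge c\sigma/T$ on this event. ∎

This bound becomes very small when the noise has little power at low frequencies. The obstruction that remains is of second order in the noise. For a real function $h$ define
$$D(h)=\int_\tau^T\Big(\int_t^Tuh\,ds\Big)^2dt .$$

**Lemma 2 (Convexity).** *Suppose that $a_\lambda=a_0+\lambda uh$ is real and satisfies the hypothesis of Lemma 1 for all $|\lambda|\le2$. Let $y_\lambda$ be the corresponding solution $y$, and put $r(\lambda)=\dot y_\lambda(\tau)/y_\lambda(\tau)$. Then*
$$r''(\lambda)\ge D(h)/4\qquad\text{for }|\lambda|\le2 .$$

*Proof.* Write $y=y_\lambda$. The function $w=\dot y/y$ satisfies $\dot w=-a_\lambda-w^2$ and $w(T)=0$. Differentiating once and twice in $\lambda$ gives
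$$\frac{d}{dt}(y^2\partial_\lambda w)=-uhy^2,\qquad\frac{d}{dt}(y^2\partial_\lambda^2w)=-2y^2(\partial_\lambda w)^2 .$$
Put $J(t)=\int_t^Tuhy^2\,ds$, so that $\partial_\lambda w=J/y^2$. With $\|\cdot\|$ the norm of $L^2(\tau,T)$,
$$r''=\frac{2}{y(\tau)^2}\int_\tau^T\frac{J^2}{y^2}\,dt\ge2\Big(\frac9{10}\Big)^4\|J\|^2\ge\|J\|^2 .$$
Integration by parts gives
$$\int_t^Tuh\,ds=\frac{J(t)}{y(t)^2}+\int_t^TJ\,\frac{d}{ds}(y^{-2})\,ds .$$
By Lemma 1, $y^{-2}\le81/64$ and $|\frac{d}{ds}y^{-2}|\le1/[3(s-\tau)]$. Hardy's inequality states that $\|\int_t^T|J(s)|(s-\tau)^{-1}ds\|\le2\|J\|$. Consequently
$$D(h)^{1/2}\le\big(\tfrac{81}{64}+\tfrac23\big)\|J\|\le2\|J\| .\qquad∎$$

**Proposition 2 (Unpredictable noise).** *Assume (2). There is $c>0$ such that, for every control,*
$$\mathbb P\big(K\ge cT^{-7/2}\big)\ge120^{-2}.$$

*Proof.* We isolate a part of the noise that is created inside the braking window. Rescaling this part slightly hardly changes its law, but it changes $r$ by a definite amount.

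*Step 1: the new noise.* Use the representation (3), with $g=0$ on the negative axis. A translation of $g$ does not change the law of $\xi$, so we may assume that the support of $g$ begins at $0$. The function $\psi(t)=\int_{t-1}^tg$ is continuous and vanishes for $t\le0$. It does not vanish identically on any interval $(0,t)$.

Put $d_0=\sqrt{\varepsilon/u_2}$. We can choose $d,\eta,\beta>0$, independent of $u$ and $T$, such that $d+3\eta\le d_0$ and $|\psi|\ge\beta$ on $[d,d+3\eta]$. The interval $[\tau,\tau+d_0]$ contributes at most $\varepsilon/2$ to (8). Hence
$$\int_{\tau+d_0}^Tu\,dt\ge\frac{\varepsilon}{2L}.\tag{11}$$

Extend $u$ by zero after $T$. Let $N=\lceil L\rceil$ and $t_j=\tau+\vartheta+j$ for $0\le j<N$, where $\vartheta\in[0,1)$. Put
$$m_j=\int_{t_j+d+\eta}^{t_j+d+2\eta}u\,dt .$$
By (11), the average of $\sum_jm_j$ over $\vartheta$ is at least $\eta\varepsilon/(2L)$. Fix $\vartheta$ for which $\sum_jm_j\ge\eta\varepsilon/(2L)$.

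The increments $Z_j=W(t_j+1)-W(t_j)$ form a standard Gaussian vector $Z\in\mathbb R^N$. With $\psi_j(t)=\psi(t-t_j)$, we have
$$\xi=\xi_0+h,\qquad h=\sum_jZ_j\psi_j,$$
where $\xi_0$ is independent of $Z$. Both $\xi_0(t)$ and $h(t)$ have variance at most $\rho^2$. Moreover, $h=0$ on $[0,\tau]$.

*Step 2: its size.* The function $t\mapsto\int_t^Tu\psi_j\,ds$ is monotone on $[t_j+d,\,t_j+d+3\eta]$. It changes by at least $\beta m_j$ across the middle third of this interval. Its absolute value is therefore at least $\beta m_j/2$ throughout one of the two outer thirds. The function vanishes after $T$, so if $m_j>0$ that third lies in the window. Thus $D(\psi_j)\ge\eta\beta^2m_j^2/4$, and
$$\mathbb ED(h)=\sum_jD(\psi_j)\ge\frac{\eta\beta^2}{4N}\Big(\sum_jm_j\Big)^2\ge cT^{-3}.$$
Since $D(h)$ is a nonnegative quadratic form in $Z$, we have $\mathbb ED(h)^2\le3(\mathbb ED(h))^2$. By the Paley–Zygmund inequality, $D(h)\ge\frac12\mathbb ED(h)$ with probability at least $1/12$.

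By (8) and Markov's inequality,
$$\int_\tau^T(t-\tau)u\,(1+|\xi_0|+2|h|)\,dt\le\frac1{10}$$
with probability at least $23/24$. Let $\mathcal A$ be the intersection of these two events. Then $\mathbb P(\mathcal A)\ge1/24$.

*Step 3: four copies of the noise.* Let $K_\lambda$ be the value of $K$ for the noise $\xi_0+\lambda h$. Define $s>1$ by $s^2=1+1/(2\sqrt N)$, so that $s<2$ and $s-1\ge1/(5\sqrt N)$. On $\mathcal A$, Lemma 2 gives
$$r(s)-r(1)+r(-s)-r(-1)=\int_1^s[r'(\lambda)-r'(-\lambda)]\,d\lambda\ge\frac{(s-1)D(h)}{2}.$$
So there are $\lambda,\lambda'\in\{\pm1,\pm s\}$ with $|r(\lambda)-r(\lambda')|\ge(s-1)D(h)/4$.

The solutions $y_\lambda$ and $y_{\lambda'}$ satisfy the same equation on $[0,\tau]$. Their Wronskian therefore has the same value at $0$ and at $\tau$. Using (7), the Cauchy–Schwarz inequality and Lemma 1, we find
$$\sqrt{K_\lambda K_{\lambda'}}\ge y_\lambda(\tau)\,y_{\lambda'}(\tau)\,|r(\lambda)-r(\lambda')|\ge\frac{(s-1)D(h)}{6}\ge c_1T^{-7/2},$$
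with $c_1>0$ independent of $u$ and $T$. On $\mathcal A$, at least one of $K_{\pm1},K_{\pm s}$ is thus at least $c_1T^{-7/2}$.

*Step 4: comparison of the laws.* Let $p=\mathbb P(K\ge c_1T^{-7/2})$. Both $K_1$ and $K_{-1}$ have the law of $K$. The density of $\pm sZ$ relative to the law of $Z$ has second moment
$$\big[1-(s^2-1)^2\big]^{-N/2}=\Big(1-\frac1{4N}\Big)^{-N/2}\le2 .$$
By Cauchy–Schwarz, $\mathbb P(K_{\pm s}\ge c_1T^{-7/2})\le\sqrt{2p}$. Hence $1/24\le2p+2\sqrt{2p}\le5\sqrt p$, which proves the claim. ∎

We next construct protocols that attain these bounds. Their building block is a single smooth swing through the center of the trap.

**Definition 2.** For $G>1$, choose a smooth function $b$ on $[0,1]$ that equals $1$ near $0$ and $-\sqrt2\,G$ near $1$. We require that $b$ have a single zero, be affine near it, and be concave to its left and convex to its right. Such a function is obtained by rounding the corners of a broken line. Then $U=-b''/b$ is smooth, nonnegative and compactly supported in $(0,1)$. We call $U$ a *swing of gain $G$*.

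Let $\Phi(x)$ be the transfer matrix of $y''+Uy=0$ from $0$ to $x$. Since $b$ is a solution, $\Phi(1)$ is upper triangular with diagonal entries $-\sqrt2G$ and $-1/(\sqrt2G)$.

Below, $|\cdot|$ is the operator norm on matrices and $\|\cdot\|_p$ is the $L^p$ norm with respect to the noise. We use the standard Gaussian moment bound $\|f\|_p\le p^{m/2}\|f\|_2$, valid for $p\ge2$ and any $f$ in the Wiener chaos of degree at most $m$ [15, Ch. 5]. We assume that
$$S(\nu)\le C|\nu|^\alpha\ \text{ for }|\nu|\le1,\qquad S(\nu)\le C\ \text{ for }|\nu|\ge1.\tag{12}$$

**Lemma 3 (One noisy swing).** *Assume (12) with $-1<\alpha\le4$, and put $\mu=(1+\alpha)/2$. Fix a swing $U$. There are $\delta>0$ and $\ell_*$ such that for each $\ell\ge\ell_*$ there is a smooth $\tilde U$, with $0\le\tilde U\le U$, having the following property. For every $t_0$, the transfer matrix over $[0,1]$ of*
$$y''+\tilde U(x)\,[1+\xi(t_0+\ell x)]\,y=0$$
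*equals $\Phi(1)(I+\Delta)$, where*
$$\|\Delta\|_p\le Cp^2\ell^{-\mu}\qquad\text{for }2\le p\le\ell^\delta .$$

*Proof.* By stationarity take $t_0=0$. If $\mu\le2$, let $\tilde U=U$. If $\mu>2$, let
$$\tilde U=U-\ell^{-2}v_0U^2,\qquad v_0=\int\frac{S(\nu)}{\nu^2}\,d\nu .$$
This correction compensates the mean Kapitza stiffness.

Put $X(x)=\int_0^x\tilde U(x')\xi(\ell x')\,dx'$. The vector $(y,\,y'+Xy)$ solves a linear system with matrix
$$\begin{pmatrix}0&1\\-U&0\end{pmatrix}+R,\qquad R=\begin{pmatrix}-X&0\\U-\tilde U-X^2&X\end{pmatrix}.$$
Let $B=\Phi^{-1}R\Phi$ and $\mathcal B(x)=\int_0^xB$, and let $V'=BV$ with $V(0)=I$. The transfer matrix in question is
$$\begin{pmatrix}1&0\\-X(1)&1\end{pmatrix}\Phi(1)V(1).$$
Integration by parts gives $V(1)-I=\mathcal B(1)V(1)-\int_0^1\mathcal BBV\,dx$. Therefore
$$|\Delta|\le C\,e^{\int_0^1|B|}\Big(|X(1)|+|\mathcal B(1)|+\int_0^1|\mathcal B||B|\,dx\Big).\tag{13}$$

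We first estimate the terms that are linear in $\xi$. Suppose the Fourier transform of $f$ satisfies $|\hat f(k)|\le C(1+|k|)^{-m}$. The variance of $\int f(x)\xi(\ell x)\,dx$ is $\int|\hat f(\ell\nu)|^2S(\nu)\,d\nu$, so (12) gives
$$\Big\|\int f(x)\xi(\ell x)\,dx\Big\|_2\le C\ell^{-\min(m,\mu)},\tag{14}$$
with an extra factor $\sqrt{\ln\ell}$ when $m=\mu$. We apply this in three cases, uniformly in $x$ and $\ell$.

- For $X(x)$, the weight is $\tilde U\mathbf 1_{[0,x]}$, and $m=1$.
- The linear part of an entry of $\mathcal B(x)$ is $\int_0^x\phi X$ with $\phi$ smooth. Its weight, $\tilde U(x')\mathbf 1_{[0,x]}(x')\int_{x'}^x\phi$, is continuous with derivative of bounded variation, so $m=2$.
- For $X(1)$ and the linear part of $\mathcal B(1)$, the weights are smooth and compactly supported. Taking $m=3$ gives the bound $C\ell^{-\mu}$.

Put $\delta=\min(\mu/2,1)$. In particular, $\|X(x)\|_2\le C\ell^{-\delta}$. Since $|B|\le C(1+X^2)$, Jensen's inequality gives
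$$\mathbb E\,e^{2p\int|B|}\le e^{2Cp}\sup_x\mathbb E\,e^{2CpX(x)^2}\le2e^{2Cp}$$
for $p\le\ell^\delta$ and $\ell$ large. The exponential in (13) thus has bounded $L^{2p}$ norm. By Cauchy–Schwarz, it remains to bound the $L^p$ norm of the bracket in (13) by $Cp^2\ell^{-\mu}$ for all $p\ge2$.

Suppose $\mu\le2$. Then $\|B(x)\|_p\le Cp\ell^{-\mu/2}$, so the last term of the bracket has norm at most $Cp^2\ell^{-\mu}$. The quadratic part of $\mathcal B(1)$ has norm at most $Cp\ell^{-\mu}$. This proves the lemma in this case.

Suppose $2<\mu\le5/2$, that is, $3<\alpha\le4$. Now $\|B(x)\|_p\le Cp\ell^{-1}$ and $\|\mathcal B(x)\|_p\le Cp\ell^{-2}$, so the last term has norm at most $Cp^2\ell^{-3}$. The remaining part of $\mathcal B(1)$ has entries
$$\int_0^1\phi\,(\ell^{-2}v_0U^2-X^2)\,dx\tag{15}$$
with $\phi$ smooth. Write $\xi=\dot\zeta$, where $\zeta$ is stationary and Gaussian with spectral density $S/\nu^2$ and variance $v_0$. Then
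$$X(x)=\ell^{-1}\tilde U(x)\zeta(\ell x)-\ell^{-1}\int_0^x\tilde U'(x')\zeta(\ell x')\,dx' .$$
The second term has variance at most $C\ell^{-4}\int S\nu^{-4}d\nu$, and this integral is finite because $\alpha>3$. Up to an error of order $\ell^{-3}$ in $L^2$, (15) therefore equals
$$\ell^{-2}\int_0^1\phi\,U^2\,[v_0-\zeta(\ell x)^2]\,dx .$$
This variable is centered. If $R_\zeta$ denotes the covariance function of $\zeta$, its variance is at most
$$C\ell^{-4}\int_0^1\!\!\int_0^1R_\zeta(\ell(x-x'))^2\,dx\,dx'\le C\ell^{-5}\int\frac{S(\nu)^2}{\nu^4}\,d\nu\le C\ell^{-5}.$$
So (15) has $L^p$ norm at most $Cp\ell^{-5/2}\le Cp\ell^{-\mu}$. ∎

**Proposition 3 (Swings of doubling duration).** *Assume (12) with $\alpha>-1$, and let $\kappa=\min\{(3+\alpha)/2,\,7/2\}$. For every $T\ge1$ there is a smooth control with $0\le u\le1$ and*
$$\mathbb EK\le CT^{-\kappa},\qquad\mathbb EQ\le CT^{\kappa}.\tag{16}$$

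*Proof.* If (12) holds with $\alpha>4$, it also holds with $\alpha=4$. So we may assume $\alpha\le4$ and $\kappa=1+\mu$. Fix two swings, of gains $2^{\mu/4}$ and $2^{3\mu/4}$, and a large constant $\ell_*$. For $T<3\ell_*$ the control $u=0$ suffices. Otherwise write
$$T=(2^n-1)\ell_0,\qquad n\ge2\text{ even},\quad\ell_*\le\ell_0\le5\ell_* .$$

Divide $[0,T]$ into stages $j=0,\dots,n-1$, of durations $\ell_j=2^j\ell_0$ and starting times $s_j$. Use the smaller gain in the first $n/2$ stages and the larger gain in the others. In stage $j$ apply
$$u(t)=\ell_j^{-2}\,\tilde U_j\big((t-s_j)/\ell_j\big),$$
with $\tilde U_j$ from Lemma 3. For $\ell_*$ large we have $u\le1$.

Let $G_j$ be the gain of stage $j$, and put $\Gamma_j=G_0\cdots G_{j-1}$ and $d_j=\min(j,n-j)$. Our choice of gains gives
$$\Gamma_j^2\,2^{-\mu j}=2^{-\mu d_j/2},\qquad\Gamma_n^2=2^{\mu n}.\tag{17}$$

In stage $j$ use the coordinates $\Lambda_j(y,\dot y)^\top$, where $\Lambda_j=\operatorname{diag}(\ell_j^{-1/2},\ell_j^{1/2})$. The stage, followed by the change to the next coordinates, acts as $A_j(I+\Delta_j)$ with
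$$A_j=\begin{pmatrix}2^{-1/2}&0\\0&2^{1/2}\end{pmatrix}\Phi_j(1)=-\begin{pmatrix}G_j&*\\0&G_j^{-1}\end{pmatrix}.$$
The product $P_j=A_{j-1}\cdots A_0$ is upper triangular with diagonal $\pm(\Gamma_j,\Gamma_j^{-1})$. Its off-diagonal entry is at most $C\Gamma_j\sum_{i<j}\Gamma_i^{-2}$ in absolute value. Hence $|P_j|=|P_j^{-1}|\le C\Gamma_j$.

We can now write
$$M=\Lambda_n^{-1}P_n\,\Xi\,\Lambda_0,\qquad\Xi=(I+P_{n-1}^{-1}\Delta_{n-1}P_{n-1})\cdots(I+\Delta_0).$$
The second row of $\Lambda_n^{-1}P_n$ has length $\ell_n^{-1/2}\Gamma_n^{-1}$, and the first has length at most $C\ell_n^{1/2}\Gamma_n$. By (17),
$$K\le CT^{-\kappa}|\Xi|^2,\qquad Q\le CT^{\kappa}|\Xi|^2 .$$

It remains to bound $\|\Xi\|_2$. The errors $\Delta_j$ need not be independent, so we use Hölder's inequality. Put $\delta'=\min(\delta,\mu/8)$ and $p_j=p_*2^{\delta'd_j}$. Choose $p_*$, independently of $n$, so large that $\sum_j1/p_j\le1/2$. If $\ell_*^\delta\ge p_*$, then $p_j\le\ell_j^\delta$. Lemma 3 and (17) give
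$$\|\Xi\|_2\le\prod_j\big(1+C\Gamma_j^2\|\Delta_j\|_{p_j}\big)\le\prod_j\big(1+C\,2^{-\mu d_j/4}\big)\le C .\qquad∎$$

For white noise both bounds follow from the moment equation.

**Proposition 4 (White noise).** *In the model (6), every control satisfies $K\ge cT^{-3/2}$, and some smooth control with $0\le u\le1$ satisfies (16) with $\kappa=3/2$.*

*Proof.* Let $y$ be the backward solution for $a=u$, and put $v=(-\dot y,\,y)^\top$, so that $\dot v=-A_H^\top v$. Use the braking window, or take $\tau=0$ if the control is weak. In both cases Lemma 1 applies and $\int_\tau^Tu\,dt\le u_2+\varepsilon$. Define
$$\tilde\Sigma(t)=e^{\gamma_p\int_\tau^tu}\,\Sigma(t),\qquad k(t)=v^\top\tilde\Sigma v .$$
Then $k(T)\le CK$. By (6),
$$\dot k=\gamma_a\,(A_V^\top v)^\top\tilde\Sigma\,(A_V^\top v)+\gamma_p\,(A_H^\top v)^\top\tilde\Sigma\,(A_H^\top v)\ge0 .$$
For a weak control this gives $k(T)\ge k(0)\ge(8/9)^2$, which suffices.

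Otherwise use the inequality $(v^\top\tilde\Sigma v)(w^\top\tilde\Sigma w)\ge\det\tilde\Sigma\cdot\det(v,w)^2$, together with $\det\tilde\Sigma\ge1$ and
$$\det(v,A_V^\top v)=uy^2,\qquad\det(v,A_H^\top v)=uy^2+\dot y^2 .$$
We obtain $k\dot k\ge(\gamma_a+\gamma_p)u^2y^4$. Therefore
$$k(T)^2\ge c\int_\tau^Tu^2dt\ge\frac cL\Big(\int_\tau^Tu\,dt\Big)^2\ge cT^{-3}.$$

For the upper bound, use the control of Proposition 3 with $\mu=1/2$ and $\tilde U=U$. In the coordinates of stage $j$, and with time measured in units of $\ell_j$, the noise terms in (6) have coefficients of order $1/\ell_j$. The scaled moment matrices at the starts of the stages thus obey
$$\Sigma_{j+1}=A_j(\Sigma_j+\mathcal E_j)A_j^\top,\qquad|\mathcal E_j|\le C|\Sigma_j|/\ell_j .$$
So the norm of $P_j^{-1}\Sigma_jP_j^{-\top}$ grows in stage $j$ by a factor of at most $1+C\Gamma_j^4/\ell_j$. By (17) this is at most $1+C2^{-d_j/2}$, and the product of these factors is bounded. The estimates on the rows of $\Lambda_n^{-1}P_n$ now give (16). ∎

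We can now state the main result.

**Theorem 1.** *Consider Problem 1 with open-loop controls $0\le u\le u_2$, and let $T\ge1$.*

*(a) If the Gaussian noise in (1) satisfies (2), then*
$$\Theta(T)\ge cT^{-7/2}.$$

*(b) Suppose that $S(\nu)/|\nu|^\alpha$ is bounded above and below by positive constants near $\nu=0$, for some $\alpha>-1$, and that $S$ is bounded outside every neighborhood of $0$. If $\alpha>4$, assume also (2). Then, with $\kappa=\min\{(3+\alpha)/2,\,7/2\}$,*
$$cT^{-\kappa}\le\Theta(T)\le CT^{-\kappa}.\tag{18}$$

*(c) In the white-noise model, (18) holds with $\kappa=3/2$.*

*In cases (b) and (c), $T_{\min}(\theta)$ is of exact order $\theta^{-1/\kappa}$ as $\theta\to0$. The upper bound in (18) is attained by a smooth control with $u\le1$ and $\omega_f=T^{-\kappa}$, whose final energy is within a constant factor of the frictionless value $\omega_fE_0$.*

*Proof.* Part (a) follows from (5) and Proposition 2. In (b), $\sigma(T)\ge cT^{-(1+\alpha)/2}$. The lower bound is then Proposition 1 if $\alpha\le4$, and part (a) if $\alpha>4$. The upper bound follows by inserting (16) and $\omega_f=T^{-\kappa}$ into (5). Part (c) follows in the same way from Proposition 4.

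Finally, a control of duration less than $1$ can be extended by $u=0$ without changing $K$. Such controls therefore keep $E_f$ bounded away from zero, and (18) gives the order of $T_{\min}$. ∎

Consider now the Otto refrigerator of [2], with a fixed hot temperature $\mathcal T_0$. The oscillator thermalizes with the hot bath, is expanded in time $T$, and then thermalizes with a cold bath at temperature $\mathcal T_c$ and frequency $\omega_f$. The mean heat extracted per cycle is
$$\mathcal Q_c=\frac{\omega_f}{2}\coth\frac{\omega_f}{2\mathcal T_c}-E_f .$$
Let $\mathcal R(\mathcal T_c)$ be the supremum of $\mathcal Q_c/T$ over $T>0$, $u$ and $\omega_f$. Counting the durations of the other strokes can only lower this rate.

**Corollary 1.** *For small $\mathcal T_c$, we have $\mathcal R\le C\mathcal T_c^{9/7}$ in case (a) of Theorem 1. In cases (b) and (c),*
$$c\,\mathcal T_c^{1+1/\kappa}\le\mathcal R(\mathcal T_c)\le C\,\mathcal T_c^{1+1/\kappa}.$$

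*Proof.* The first term of $\mathcal Q_c$ lies between $\mathcal T_c$ and $\mathcal T_c+\omega_f/2$. Also $E_f\ge\omega_fE_0$ and $E_0>1/2$. So $\mathcal Q_c>0$ forces $\omega_f\le C\mathcal T_c$, and then $\mathcal Q_c\le C\mathcal T_c$ and $E_f\le C\mathcal T_c$. For small $\mathcal T_c$, Theorem 1 gives $T\ge c\mathcal T_c^{-1/\kappa}$, with $\kappa=7/2$ in case (a). This proves the upper bounds.

In cases (b) and (c), take $T$ to be a large constant multiple of $\mathcal T_c^{-1/\kappa}$. The protocol of Theorem 1 then gives $E_f\le\mathcal T_c/2$, so $\mathcal Q_c\ge\mathcal T_c/2$. ∎

**Remark 2.** The proofs of Propositions 1 and 2 use only two properties of $\xi_0$: it is independent of $Z$, and $\mathbb E|\xi_0(t)|$ is bounded. After decreasing $\varepsilon$, both lower bounds therefore survive the addition of any independent relative noise with bounded mean absolute value. That extra noise need be neither Gaussian nor stationary.

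## IV. Examples

Table I applies Theorem 1 and Corollary 1 to several noise models. The spectral densities may be multiplied by any positive constant, and all of them satisfy (2).

**Table I.** Exact orders of the minimum time and of the optimal cooling rate.

| Noise | $\kappa$ | $T_{\min}(\theta)$ | $\mathcal R(\mathcal T_c)$ |
|---|---|---|---|
| $S=\lvert\nu\rvert^{-1/2}(1+\nu^2)^{-1}$ | $5/4$ | $\theta^{-4/5}$ | $\mathcal T_c^{9/5}$ |
| White amplitude or phase noise | $3/2$ | $\theta^{-2/3}$ | $\mathcal T_c^{5/3}$ |
| $S=(1+\nu^2)^{-1}$ | $3/2$ | $\theta^{-2/3}$ | $\mathcal T_c^{5/3}$ |
| $S=\nu^2(1+\nu^2)^{-2}$ | $5/2$ | $\theta^{-2/5}$ | $\mathcal T_c^{7/5}$ |
| $S=\nu^{2m}(1+\nu^2)^{-m-1}$, $m\ge2$ | $7/2$ | $\theta^{-2/7}$ | $\mathcal T_c^{9/7}$ |

The second and third rows describe noise with nonzero power at zero frequency. The rate $\mathcal T_c^{5/3}$ is asymptotically smaller than the noiseless three-jump rate $\mathcal T_c^{3/2}$ of [2]. Such noise therefore rules out the three-jump scaling as well as exponential cooling.

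A simple calculation shows why sharp braking fails. Idealize the three-jump protocol as free flight for time $T$, followed by an impulse of strength $1/T$. Then $y(0)=-\xi(T)$ and $\dot y(0)=[1+\xi(T)]/T$, so (7) gives
$$\mathbb EK=\rho^2+\frac{1+\rho^2}{T^2}.$$
The kinetic energy saturates, because the impulse samples the noise at a single instant. The protocol of Proposition 3 spreads its last braking over a fixed fraction of the available time.

The last two rows describe Ornstein–Uhlenbeck noise passed through first-order high-pass filters, as in a stabilized trap. One filter raises $\kappa$ from $3/2$ to $5/2$, and a second raises it to $7/2$. Further filters do not change the exponent.

The value $7/2$ has a simple interpretation. A stiffness of order $T^{-2}$ with rapid noise generates a Kapitza stiffness of order $T^{-4}$, and hence an impulse of order $T^{-3}$. The mean of this impulse can be compensated, as in Lemma 3. Its relative fluctuation, of order $T^{-1/2}$, remains. Proposition 2 shows that no admissible protocol can remove it.

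## V. Conclusion

We have determined the third-law exponent of the parametric oscillator under bounded, nonnegative, open-loop stiffness control. This was done for Gaussian stiffness noise with a power-law spectrum at low frequency, under the assumptions of Theorem 1, and for white amplitude and phase noise. Any Gaussian stiffness noise satisfying (2) replaces exponential cooling by a power-law bound with exponent $7/2$, and this exponent is attained when the slow noise is sufficiently suppressed. Repeated swings, introduced in [4] for the noiseless problem, still achieve the optimal order once they are smoothed and progressively slowed.

The optimal constants are not determined here. The lower bounds also do not cover feedback, deliberately expulsive controls or anharmonic traps. For perfectly predictable noise, such as band-limited noise, Proposition 1 still applies, but we do not know the optimal cooling law in general.

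## References

[1] P. Salamon, K. H. Hoffmann, Y. Rezek, and R. Kosloff, "Maximum work in minimum time from a conservative quantum system," *Phys. Chem. Chem. Phys.* 11, 1027 (2009).

[2] Y. Rezek, P. Salamon, K. H. Hoffmann, and R. Kosloff, "The quantum refrigerator: The quest for absolute zero," *EPL* 85, 30008 (2009).

[3] K. H. Hoffmann, P. Salamon, Y. Rezek, and R. Kosloff, "Time-optimal controls for frictionless cooling in harmonic traps," *EPL* 96, 60015 (2011).

[4] D. Stefanatos, "Minimum-time transitions between thermal equilibrium states of the quantum parametric oscillator," *IEEE Trans. Automat. Control* (2017), arXiv:1603.01545.

[5] D. Stefanatos, "An exponential bound in the quest for absolute zero," arXiv:1706.07483 (2017).

[6] T. A. Savard, K. M. O'Hara, and J. E. Thomas, "Laser-noise-induced heating in far-off resonance optical traps," *Phys. Rev. A* 56, R1095 (1997).

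[7] T. Feldmann and R. Kosloff, "The minimal temperature of quantum refrigerators," arXiv:0902.0326 (2009).

[8] E. Torrontegui and R. Kosloff, "Quest for absolute zero in the presence of external noise," *Phys. Rev. E* 88, 032103 (2013).

[9] D. Stefanatos, "Optimal efficiency of a noisy quantum heat engine," *Phys. Rev. E* 90, 012119 (2014).

[10] H. Odajima, R. Honma, A. Dechant, and T. Van Vu, "Fundamental limit on cooling underdamped particles," arXiv:2612.38915 (2026).

[11] F. Wegner, "Bounds on the density of states in disordered systems," *Z. Phys. B* 44, 9 (1981).

[12] S. Chatterjee, "A general method for lower bounds on fluctuations of random variables," *Ann. Probab.* 47, 2140 (2019).

[13] L. D. Landau and E. M. Lifshitz, *Mechanics*, 3rd ed., §30. Pergamon, 1976.

[14] J. L. Doob, *Stochastic Processes*. Wiley, 1953.

[15] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
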